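# Online Facility Location with Arbitrary Evolving Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Online Dynamic Facility Location, $n$ clients are assigned to $m$ facilities in every round, the costs are revealed round by round, and a client pays a switching cost whenever it is reassigned. Fotakis, Kavouras and Zakynthinou placed the randomized competitive ratio between $\Omega(\log m)$ and $O(\log m+\log n)$ and asked for its true value. We prove that, against an oblivious adversary and with no bound on running time, the ratio is $\Theta(\log m)$ for any number of clients, even without the triangle inequality. In this setting the standard linear program has integrality gap $\Omega(m)$. The result rests on a more general theorem in the same model. Suppose that at most $k$ facilities may be open, and that the opening cost is an arbitrary, time-varying function of the open set. Then one can lose only a factor $1+\delta$ on the opening cost and a factor $O(\delta^{-2}k^6\log m)$ on the remaining costs, again independently of $n$. In particular, dynamic $k$-median has an $O(k^6\log m)$-competitive algorithm that never exceeds its budget. We show that $\Omega(k\log(m/k))$ is necessary for non-metric costs when $m\ge 2k$.

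**Keywords:** dynamic facility location; competitive analysis; posterior sampling

## 1. Introduction

Facility Location asks for a set of open facilities and an assignment of clients to them that minimize the opening and connection costs. When the costs evolve, solving each snapshot separately may reassign almost every client in every round. Eisenstat et al. [1] therefore proposed Dynamic Facility Location, where a facility is paid for in each round in which it is open and every reassignment has a price. Fotakis et al. [2] introduced the online version, ODFL. They gave an upper bound of $O(\log m+\log n)$ and a lower bound of $\Omega(\log m)$ for randomized algorithms, and left the gap open.

The lower bound already holds for one client. The question is therefore whether many clients, tied together only by the facilities they share, are harder to serve online than one. Without the triangle inequality there are two reasons to expect that they are.

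The first is the integrality gap. Take one round and one client for each set of $m/2$ facilities, and let the client be close only to its own set. A fractional solution opens two facilities in total, whereas an integral one needs more than $m/2$. The second is Online Set Cover, where a dependence on the number of elements is unavoidable even for randomized algorithms with unlimited computation [3,4].

We show that, up to a constant factor, any number of clients is nevertheless no harder than one. We also show that the competitive ratio is bounded independently of $n$ for every way of pricing or constraining the open set.

**Model.** There is a set $F$ of $m\ge2$ facilities, a set $C$ of $n$ clients, a switching cost $g_j>0$ for each client $j$, and a budget $k\le m$. Round $t$ reveals:

- connection costs $d_t(i,j)\in[0,\infty)$, which need not satisfy the triangle inequality;
- an opening cost $f_t(A)\in[0,\infty]$ for each nonempty $A\subseteq F$ with $|A|\le k$, finite for at least one such $A$.

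The algorithm then picks such a set $A_t$ and an assignment $\phi_t:C\to A_t$. The cost of a solution $S=(A_t,\phi_t)_{t\le T}$ is the sum of

$$\mathrm{Open}(S)=\sum_t f_t(A_t),\quad \mathrm{Conn}(S)=\sum_{t,j}d_t(\phi_t(j),j),\quad \mathrm{Switch}(S)=\sum_{t,j}g_j\mathbb 1\{\phi_t(j)\ne\phi_{t-1}(j)\}.$$

As in [2], the assignment in round 1 counts as a switch. We write $\mathrm{cost}_j(S)$ for the connection and switching cost of client $j$.

We call this problem *general ODFL*. The case $f_t\equiv0$ is *dynamic $k$-median*, and infinite values of $f_t$ can express any further constraint on the open set. *Additive ODFL* is the case $k=m$ and $f_t(A)=\sum_{i\in A}f_t(i)$ with finite $f_t(i)$. The problem of [2] is additive ODFL with metric distances and uniform opening and switching costs.

A randomized algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+a$ on every input sequence, where $a$ does not depend on the sequence. Throughout, the adversary is oblivious, $T$ is unknown, and running time is unrestricted. Our upper bounds hold with $a=0$.

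**Related work.** Offline Dynamic Facility Location has an $O(\log nT)$-approximation [1], and a constant approximation in the metric case [5]. The online bound of [2] combines the regularization method of Buchbinder et al. [6] with exponential clocks. To our knowledge it is the best published bound.

General ODFL is a metrical task system (MTS) [7]. Every $N$-state MTS has randomized ratio $O(\log^2N)$ [8] and $\Omega(\log N)$ [9]. Here $N$ is exponential in $n$, so the generic upper bound is polynomial in $n$. Efficient versions of our algorithms are unlikely to exist. One round of additive ODFL contains Set Cover, which has no polynomial-time approximation polylogarithmic in the number of sets unless SAT has subexponential algorithms [10].

We use several known ideas. The plan of applying the minimax theorem and then following the posterior of an offline optimum is developed by Kesselheim et al. [11]. Charging movement in a tree to conditional entropies is familiar from MTS [12]. Our rule for a single client is a variant of the phase algorithm for uniform MTS [7]. The clocks of Section 5 are the rounding of Kleinberg and Tardos [13], which is closely related to the roundings of [1,2,5,6]. The new ingredient is a way to sample the entire open set from its posterior that is stable for all clients at once.

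## 2. Results

We begin with lower bounds. Part (a) is known [2,7] and is stated for comparison.

**Theorem 1.** *(a) Every randomized algorithm for additive ODFL has competitive ratio $\Omega(\log m)$. (b) For $m\ge2k$ and $n=(k+1)\lfloor m/k\rfloor^k$, every randomized algorithm for non-metric dynamic $k$-median with unit switching costs has competitive ratio $\Omega(k\log(m/k))$.*

Our algorithms are first designed for a known *prior*. This is a finitely supported distribution on pairs consisting of an input of length $T$ and a finite-cost *reference solution* $S^*=(A^*_t,\phi^*_t)_t$ for that input. The algorithm knows the prior and sees the input online, but never sees $S^*$. We write $\Pr_t$ for probability conditioned on the first $t$ rounds of the input. A minimax argument then removes the prior. There are two algorithms.

1. **Algorithm 1 (Sampling algorithm)** maintains an approximate sample of $A^*_t$. It loses almost nothing on the opening cost, and a factor $\mathrm{poly}(k)\log m$ on each client.
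2. **Algorithm 2 (Rounding algorithm)** runs exponential clocks for time $O(\log m)$ only. A client is then left uncovered with probability $1/\mathrm{poly}(m)$, in which case it follows Algorithm 1. This probability cancels the loss of Algorithm 1.

Both use the following update. For distributions $p,q$ on a finite set, let $H(p,q)=\sum_{c:p(c)>0}p(c)\ln(1/q(c))$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Let $\mathrm{Lazy}_\epsilon(q,p)$ be a distribution $q'$ that minimizes $H(p,q')+\epsilon\,\mathrm{TV}(q,q')$.

Algorithm 1 works on a tree of words. The internal nodes are the words of at most $k$ distinct facilities, and the root is the empty word. The leaves are the nonempty such words followed by an end symbol $\bot$. We write $u\preceq v$ if $u$ is a prefix of $v$, possibly equal to $v$. Every node has at most $m$ children, and every path from the root has at most $K=k+2$ nodes.

> **Algorithm 1** The sampling algorithm
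>
> **Parameters:** a prior, $\delta\in(0,1]$, and $\epsilon=\delta/(4K)$.
>
> **Initialization:** Each internal node $v$ has the uniform distribution $q_0^v$ on its children and a *pointer* drawn from it. Different nodes always use independent coins.
>
> **At each round $t$:**
> 1. Compute the posterior weights $\nu_t$ defined in Section 4. For internal $v$, let $\mu_t(v)$ be the total weight of its children.
> 2. If $\mu_t(v)>0$, set $q_t^v=\mathrm{Lazy}_\epsilon(q_{t-1}^v,p_t^v)$, where $p_t^v(c)=\nu_t(c)/\mu_t(v)$. Otherwise set $q_t^v=q_{t-1}^v$.
> 3. Update each pointer by a maximal coupling, so that it has law $q_t^v$ and changes with probability $\mathrm{TV}(q_{t-1}^v,q_t^v)$.
> 4. Follow the pointers from the root to a leaf $\hat\sigma_t$, and open the set $\hat A_t$ of its facilities.
> 5. Connect each client by the phase rule of Section 4.

> **Algorithm 2** The rounding algorithm
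>
> **Parameters:** a prior and $R>0$.
>
> **Initialization:** Give each facility an independent unit-rate Poisson process on $[0,1]\times[0,R]$. For each client $j$, let $q_0^j$ be uniform on $F$. Start Algorithm 1 with $k=m$, $\delta=1$ and independent coins.
>
> **At each round $t$:**
> 1. Let $p_t^j(i)=\frac34\Pr_t[\phi_t^*(j)=i]+\frac1{4m}$ and $q_t^j=\mathrm{Lazy}_{1/2}(q_{t-1}^j,p_t^j)$.
> 2. Let $x_t^j(i)=\max\{0,\frac12q_t^j(i)-\frac1{4m}\}$. Client $j$ *sees* a point $(h,s)$ of facility $i$ if $h<x_t^j(i)$.
> 3. If $j$ sees a point, connect it to the facility of the seen point with smallest $s$. Otherwise $j$ is *uncovered* and is connected as in Algorithm 1.
> 4. Open $\hat A_t$ and every facility that serves a client.

**Theorem 2.** *For every $\delta\in(0,1]$, general ODFL has a randomized online algorithm, with no bound on running time, such that for every input and every solution $S$,*

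$$\mathbb E[\mathrm{ALG}]\le(1+\delta)\,\mathrm{Open}(S)+O(\delta^{-2}k^6\log m)\,\big(\mathrm{Conn}(S)+\mathrm{Switch}(S)\big).$$

**Theorem 3.** *Additive ODFL has a randomized online algorithm, with no bound on running time, such that for every input and every solution $S$,*

$$\mathbb E[\mathrm{ALG}]\le5\,\mathrm{Conn}(S)+O(\log m)\,\big(\mathrm{Open}(S)+\mathrm{Switch}(S)\big).$$

*Hence its randomized competitive ratio is $\Theta(\log m)$.*

**Organization.** Section 3 proves Theorem 1. Section 4 analyzes Algorithm 1 and proves Theorem 2. Section 5 analyzes Algorithm 2 and proves Theorem 3.

## 3. Lower Bounds

We use the theorem of Bubeck et al. [9] that MTS has randomized competitive ratio $\Omega(\log N)$ on every $N$-point metric. Task costs may be assumed finite. Indeed, each entry can be capped at the minimum entry plus twice the diameter, since a visit to a capped state can be replaced by a detour to a cheapest state.

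**Proof of Theorem 1.** With one client and zero opening costs, additive ODFL is MTS on the uniform $m$-point metric. This gives (a).

For (b), take disjoint groups $F_1,\dots,F_k$ of $\lfloor m/k\rfloor$ facilities each. Let $M=F_1\times\dots\times F_k$ and $N=|M|$. Consider MTS on $M$, with distance equal to $N$ times the Hamming distance. Create $N$ *heavy* clients for each group and one *light* client $j_s$ for each $s\in M$. A task $c_t:M\to[0,\infty)$ becomes the following round.

- A heavy client has connection cost $0$ inside its group and $\max_s c_t(s)$ outside it.
- Client $j_s$ has connection cost $c_t(s)$ at the $k$ facilities of $s$, and $0$ elsewhere.

Given an MTS solution $(s_t)$, open the facilities of $s_t$ and serve each heavy client inside its group. Connect $j_s$ to the first facility of $s_t$ outside $s$, or to the first facility of $s_t$ if $s=s_t$. The $N$ light clients move only when $s_t$ changes. Hence $\mathrm{OPT}\le2\,\mathrm{OPT}_{\rm MTS}+n$.

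Conversely, take an online algorithm for dynamic $k$-median, and call a round *good* if every heavy client is served inside its group. In a good round the budget forces the open set to be some $s\in M$, so $j_s$ pays $c_t(s)$. The MTS algorithm then moves to $s$. In any other round it stays where it is, and its task cost is at most the connection cost of one heavy client.

Between consecutive good rounds, the heavy clients pay at least the distance between the two states. So $\mathrm{ALG}_{\rm MTS}\le\mathrm{ALG}+Nk$. A $c$-competitive algorithm therefore gives a $2c$-competitive MTS algorithm, and $c=\Omega(\log N)=\Omega(k\log(m/k))$. $\square$

## 4. The Sampling Algorithm

The goal of this section is the following guarantee. Expectations are over the prior and the coins of the algorithm.

**Theorem 4.** *There is $\beta=O(\delta^{-2}k^6\log m)$ such that, for every prior, the solution $\hat S$ of Algorithm 1 satisfies*

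$$\mathbb E\,\mathrm{Open}(\hat S)\le(1+\delta)\,\mathbb E\,\mathrm{Open}(S^*),\qquad \mathbb E\,\mathrm{cost}_j(\hat S)\le\beta\,\mathbb E\,\mathrm{cost}_j(S^*)\quad\text{for all }j.$$

We first show that guarantees for known priors suffice, and record the properties of the lazy update.

**Lemma 1.** *Let $B(S)$ be a fixed positive linear combination of $\mathrm{Open}(S)$, $\mathrm{Conn}(S)$ and $\mathrm{Switch}(S)$. Suppose that for every prior some online algorithm has expected cost at most $\mathbb E\,B(S^*)$. Then a single randomized online algorithm has expected cost at most $B(S)$ for every input and every solution $S$.*

**Proof.** Fix finitely many pairs of an input and a finite-cost solution. Pad them to a common length with rounds of zero cost, in which the solutions do not change. On these inputs there are finitely many deterministic online algorithms that avoid sets of infinite cost. For every distribution on the pairs, one of them has $\mathbb E[\mathrm{ALG}-B(S)]\le0$. By the minimax theorem, some mixture of them satisfies the bound on every pair. Extend it arbitrarily to other inputs.

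A randomized online algorithm can be described by one distribution $\pi_I$ on the finite-cost solutions of each finite input $I$, such that $\pi_I$ is the marginal of $\pi_{I'}$ whenever $I'$ extends $I$. Every such family can be run online by conditional sampling. These families form a closed subset of a product of finite-dimensional simplices, which is compact by Tychonoff's theorem. Each pair imposes a closed condition, and any finitely many of these conditions can be met together. Hence all of them can. $\square$

**Lemma 2.** *Let $0<\epsilon<1$ and let $q'=\mathrm{Lazy}_\epsilon(q,p)$ on a set of at most $m$ elements. Then*

$$\epsilon\,\mathrm{TV}(q,q')\le H(p,q)-H(p,q'),\qquad(1-\epsilon)q'\le p\le(1+\epsilon)q',\qquad H(p,q')\le\ln(2m).$$

**Proof.** The objective is lower semicontinuous and finite at $p$. So a minimizer exists, and its support contains that of $p$. Comparing $q'$ with $q$ gives the first claim.

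Let $c,c'$ be in the support of $q'$. Moving mass from $c$ to $c'$ changes $H$ at rate $p(c)/q'(c)-p(c')/q'(c')$, and changes TV at rate at most $1$. By optimality, any two of these ratios differ by at most $\epsilon$. Their mean under $q'$ is $1$, which gives the second claim. Finally, $H(p,q')\le H(p,p)+\ln(1+\epsilon)\le\ln(2m)$. $\square$

**The weights.** The *opening time* of $i\in A_t^*$ is the first round of its current uninterrupted stretch of being open. List $A_t^*$ by increasing opening time, break ties by index, and append $\bot$. This gives a leaf $\sigma_t$. The point of this order is that a client depends only on the prefix that ends at its own facility, and that prefix changes rarely.

We do not sample from the posterior of $\sigma_t$ directly. An unlikely reference solution that changes very fast could visit many deep nodes and disturb the conditional distribution at each. We therefore ignore changes at a node until they account for an $\epsilon$ fraction of its probability.

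Formally, we define a prefix $z_t$ of $\sigma_t$, called the *record*. Let $z_0$ be the root. In round $t$, let $z_t^-$ be the longest common prefix of $z_{t-1}$ and $\sigma_t$. An internal node $v$ *fires* in round $t$ if

$$\Pr\nolimits_t[z_t^-=v]>\epsilon\,\Pr\nolimits_t[v\preceq z_t^-].\tag{1}$$

Set $z_t=\sigma_t$ if some prefix of $z_t^-$ fires, and $z_t=z_t^-$ otherwise. The weights are

$$\nu_t(v)=\Pr\nolimits_t[v\preceq z_t].$$

The record is hidden from the algorithm, but the weights and the firing nodes are determined by the first $t$ rounds. The root fires in round 1.

**Lemma 3.** *In every round $t$:*

*(a) If no proper prefix of $v$ fires and $v\preceq z_t$, then $v\preceq z_{t-1}$.*

*(b) If some prefix of $v$ fires and $v\preceq z_t$, then $z_t=\sigma_t$.*

*(c) Every internal node $v$ has $\mu_t(v)\ge(1-\epsilon)\nu_t(v)$.*

**Proof.** (a) This is clear if $z_t=z_t^-$. Otherwise some $w\preceq z_t^-$ fires. Both $v$ and $w$ are prefixes of $\sigma_t$, and $w$ is not a proper prefix of $v$. So $v\preceq w\preceq z_t^-\preceq z_{t-1}$.

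(b) If $z_t\ne\sigma_t$, then $z_t=z_t^-$ and no prefix of it fires. This contradicts the hypothesis.

(c) We have $\nu_t(v)-\mu_t(v)=\Pr_t[z_t=v]$. If $v$ fires, this is zero by (b). Otherwise it is at most $\Pr_t[z_t^-=v]\le\epsilon\Pr_t[v\preceq z_t^-]\le\epsilon\nu_t(v)$. $\square$

**Lemma 4.** *For every node $v$ and every nonnegative $\xi$ determined by the first $t$ rounds,*

$$\mathbb E[\xi\,\mathbb 1\{v\preceq\hat\sigma_t\}]\le(1+\delta)\,\mathbb E[\xi\,\nu_t(v)]=(1+\delta)\,\mathbb E[\xi\,\mathbb 1\{v\preceq z_t\}].$$

**Proof.** Fix the input. We show by induction on the length $|v|$ that $\Pr[v\preceq\hat\sigma_t]\le(1-\epsilon)^{-2|v|}\nu_t(v)$. This holds at the root. If $\nu_t(v)=0$, then neither $v$ nor its children are reached. Otherwise Lemmas 2 and 3(c) give

$$q_t^v(c)\le\frac{\nu_t(c)}{(1-\epsilon)^2\,\nu_t(v)}$$

for every child $c$, and the independence of the pointers completes the step. Finally, $(1-\epsilon)^{-2K}\le(1-\delta/2)^{-1}\le1+\delta$. $\square$

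**The phase rule.** For the rest of the analysis fix a client $j$, and scale its costs so that $g_j=1$. A phase that begins in round $s$ has the facilities of $\hat A_s$ as *candidates*. In round $t$ of the phase, discard every candidate $i$ with $i\notin\hat A_t$ or $\sum_{r=s}^td_r(i,j)\ge1$. If candidates remain, connect $j$ to the one of smallest index. Otherwise connect $j$ to a cheapest open facility, and begin a new phase in round $t+1$.

Let $\hat D$ be the least cost of any offline assignment of $j$ to the sets $\hat A_1,\dots,\hat A_T$.

**Lemma 5.** *The phase rule has cost at most $(2k+2)\hat D$.*

**Proof.** In a phase, each of the at most $k$ candidates is used on one interval, which costs at most one switch and less than $1$ for connections. The last round of a completed phase adds at most one switch and the cheapest available connection cost. These cheapest costs sum to at most $\hat D$.

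In a completed phase, any offline assignment either switches after the first round of the phase or pays at least $1$ for connections. It also pays for the switch in round 1. Hence there are at most $\hat D$ phases, including an incomplete one. $\square$

It remains to compare $\hat D$ with $D=\mathrm{cost}_j(S^*)\ge1$. The following notions are used only in the analysis.

**Hits and costly rounds.** Facility $i$ is *hit* in round $t$ if the integer part of $\sum_{r\le t}d_r(i,j)$ increases in that round. If $i$ is not hit during an interval, its connection costs there sum to less than $1$. If it is hit in $h$ rounds of the interval, they sum to more than $h-1$.

The *anchor* $a_t$ is the prefix of $\sigma_t$ that ends at $\phi_t^*(j)$. Round $t$ is *costly* if $t=1$, or $a_t\ne a_{t-1}$, or $\phi_t^*(j)$ is hit in round $t$.

Consider a maximal interval on which $\phi_t^*(j)$ is constant, and let $d$ be its connection cost. Newly opened facilities are listed after $\phi_t^*(j)$, so the anchor can only lose facilities. It therefore changes at most $k-1$ times after the first round of the interval. The interval thus has at most $k+1+d\le K(1+d)$ costly rounds, and

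$$\#\{\text{costly rounds}\}\le KD.\tag{2}$$

**Periods.** For each node $v$ we divide time into *periods*, the first of which starts in round 1. Node $v$ is *exhausted* in round $t$ if every facility in $v$ has been hit in the current period of $v$, up to and including round $t$. A new period of $v$ starts in round $t\ge2$ if

- a proper prefix of $v$ fires in round $t$, or
- $v$ fires in round $t$ and was exhausted in round $t-1$.

Periods and exhaustion up to round $t$ are determined by the first $t$ rounds. The root is always exhausted, and an exhausted node stays exhausted until its period ends. If $w\preceq v$, every period of $v$ lies inside a period of $w$. Hence every prefix of an exhausted node is exhausted.

A period of $v$ is *visited* if it contains a round $t$ in which $v$ is exhausted and $v\preceq z_t$. Let $X$ be the number of visited periods of all nodes. By Lemma 3(a), the rounds of a period with $v\preceq z_t$ form an initial segment of that period. So, if $J_t(v)$ indicates that $v$ is exhausted in round $t$ for the first time in its current period,

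$$\mathbb EX=\sum_{v,t}\mathbb E[J_t(v)\,\nu_t(v)].\tag{3}$$

The next lemma is the main step. Although the tree has exponentially many nodes, each costly round is charged by only $O(k)$ of them.

**Lemma 6.** $\mathbb EX\le5K^3\epsilon^{-1}\,\mathbb ED$.

**Proof.** *Step 1: each round lies in at most $K$ visited periods.* Suppose that round $r$ lies in visited periods of $v$ and $v'$, neither of which is a prefix of the other. Let these periods start in rounds $s\le s'$. Then $v\preceq z_s$ and $v'\preceq z_{s'}$.

Let $c$ be the shortest prefix of $v'$ that is not a prefix of $v$. Every proper prefix of $c$ is a proper prefix of $v$, so none of them fires in $(s,r]$. Lemma 3(a), applied backwards from $s'$ to $s$, gives $c\preceq z_s$. This is impossible, since $c$ and $v$ are incomparable. So the nodes in question lie on one path from the root.

*Step 2: it suffices to count periods ended by their own node.* Write a period of $v$ as $[s,t)$. Call it *finished* if $t\le T$, and *self-ended* if in addition $v$ fires in round $t$. Let $Y$ be the number of visited self-ended periods.

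If a visited period $[s,t)$ of $v$ is finished, then some $w\preceq v$ fires in round $t$. The period of $w$ that contains $[s,t)$ is also visited. Since $w$ is exhausted in round $t-1$, that period is self-ended at $t$. By Step 1, at most $K$ visited periods contain round $t-1$, and at most $K$ contain round $T$. Hence $X\le K(Y+1)$.

*Step 3: periods without a costly round.* Call a finished visited period $[s,t)$ of $v$ *paid* if $[s,t]$ contains a costly round, and *unpaid* otherwise. If $r\in[s,t]$, the period contains $r$ or $r-1$. So by Step 1 and (2), the number $P$ of paid periods is at most $2K^2D$.

We claim that

$$\text{if the period is unpaid, then }v\text{ is a proper prefix of }z_t^-.\tag{4}$$

In an unpaid period, the anchor is a fixed word $a$ throughout $[s,t]$, and its last facility is not hit there. Every facility of $v$ is hit in $[s,t)$. Since $a$ and $v$ are both prefixes of $\sigma_s$, it follows that $v$ is a proper prefix of $a$. Some prefix of $v$ fires in round $s$, so $z_s=\sigma_s$ by Lemma 3(b). Thus $a\preceq z_s$. As $a\preceq\sigma_r$ for all $r\in[s,t]$, we get $a\preceq z_t^-$, which proves (4).

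*Step 4: the firing rule.* Let $\Gamma_{v,t}$ be the event that $v$ is exhausted in round $t-1$ and fires in round $t$. It is determined by the first $t$ rounds. By (4) and then (1), the expected number of unpaid self-ended periods is at most

$$\sum_{v,t}\Pr[\Gamma_{v,t},\ v\preceq z_t^-]\le\frac1\epsilon\sum_{v,t}\Pr[\Gamma_{v,t},\ z_t^-=v].$$

On the event in the last sum, $v\preceq z_{t-1}$, so a visited period of $v$ finishes at $t$. By (4) this period is paid. The last sum is therefore at most $\mathbb EP$. Hence $\mathbb EY\le(1+1/\epsilon)\mathbb EP\le4K^2\epsilon^{-1}\mathbb ED$, and Step 2 completes the proof. $\square$

We now turn to the sampled leaves. Round $t$ is *critical* if at least one of the following holds.

- **(i)** Some $v\preceq\hat\sigma_t$ has $J_t(v)=1$.
- **(ii)** $t\ge2$, and some internal $v\preceq\hat\sigma_{t-1}$ that is exhausted in round $t-1$ fires or changes its pointer in round $t$.

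Round 1 is critical because of the root. Let $Z$ be the number of critical rounds.

**Lemma 7.** $\mathbb EZ\le8\epsilon^{-1}\ln(2m)\,\mathbb EX$.

**Proof.** By Lemma 4 and (3), type (i) contributes at most $2\,\mathbb EX$.

For type (ii), take the shortest such $v$. Its proper prefixes are also exhausted in round $t-1$, so they do not fire and they keep their pointers. In particular, $v\preceq\hat\sigma_t$.

Suppose first that $v$ fires. Let $\xi$ indicate that $\Gamma_{v,t}$ holds and no proper prefix of $v$ fires in round $t$. By Lemmas 4 and 3(a),

$$\mathbb E[\xi\,\mathbb 1\{v\preceq\hat\sigma_t\}]\le2\Pr[\Gamma_{v,t},\ v\preceq z_{t-1}].$$

On the last event a visited period of $v$ finishes at $t$. So this case contributes at most $2\,\mathbb EX$.

Suppose now that $v$ does not fire. Let $I_t$ indicate that $v$ is exhausted in round $t-1$ and no prefix of $v$ fires in round $t$, with $I_1=0$. Given the input, the pointer of $v$ is independent of the pointers above it. By Lemma 4, node $v$ contributes at most

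$$2\sum_t\mathbb E\big[I_t\,\nu_t(v)\,\mathrm{TV}(q_{t-1}^v,q_t^v)\big].\tag{5}$$

Summing over the children $c$ of $v$, with $0\cdot\infty=0$, define

$$\Psi_t=\sum_c\nu_t(c)\ln\frac1{q_t^v(c)},\qquad\Psi_t^-=\sum_c\nu_t(c)\ln\frac1{q_{t-1}^v(c)}.$$

Lemmas 2 and 3(c) give

$$0\le\Psi_t\le\nu_t(v)\ln(2m),\qquad\nu_t(v)\,\mathrm{TV}(q_{t-1}^v,q_t^v)\le\frac2\epsilon(\Psi_t^--\Psi_t).$$

Let $\chi_t$ indicate that $v$ is exhausted in round $t$, with $\chi_0=0$. By the definition of periods, $\chi_t=I_t+J_t(v)$. When $I_t=1$, Lemma 3(a) shows that $c\preceq z_t$ implies $c\preceq z_{t-1}$. Therefore

$$\mathbb E[I_t\Psi_t^-]=\mathbb E\Big[I_t\sum_c\mathbb 1\{c\preceq z_t\}\ln\frac1{q_{t-1}^v(c)}\Big]\le\mathbb E[\chi_{t-1}\Psi_{t-1}].$$

Summing over $t$ and telescoping,

$$\sum_t\mathbb E[I_t(\Psi_t^--\Psi_t)]\le\sum_t\mathbb E\big[\chi_{t-1}\Psi_{t-1}-\chi_t\Psi_t+J_t(v)\Psi_t\big]\le\ln(2m)\sum_t\mathbb E[J_t(v)\nu_t(v)].$$

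By (3), the sum of (5) over all $v$ is at most $4\epsilon^{-1}\ln(2m)\,\mathbb EX$. Adding the three contributions proves the lemma. $\square$

**Lemma 8.** $\mathbb E\hat D\le2\,\mathbb EZ+2\,\mathbb EX+2\,\mathbb ED$.

**Proof.** For a nonempty set $A$ and an interval $I$, let $W_A(I)$ be the least cost of serving $j$ from $A$ during $I$, including a switch in the first round of $I$. Put $r_A(t)=W_A([1,t])-W_A([1,t-1])$, where the empty interval has cost $0$. This quantity is nonnegative and determined by the first $t$ rounds. Concatenating optimal assignments, and cutting one in two, gives

$$\sum_{t\in I}r_A(t)\le W_A(I)\le1+\sum_{t\in I}r_A(t).\tag{6}$$

Divide time into $Z$ intervals, each starting at a critical round. We serve $j$ on each of them separately.

Suppose the sampled leaf is not exhausted in the first round of an interval, and let $u$ be its shortest non-exhausted prefix. The later rounds of the interval are not of type (ii). By induction, the proper prefixes of $u$ stay exhausted, do not fire and keep their pointers, so $u$ remains a prefix of the sampled leaf. These rounds are not of type (i) either, so $u$ stays in one period and is never exhausted. Some facility of $u$ is therefore open and not hit throughout the interval. Connecting $j$ to it costs at most $2$.

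Suppose instead that the sampled leaf is exhausted in the first round. By the same argument it stays the same, and stays exhausted, throughout the interval. We serve $j$ optimally from its facilities and apply (6).

Adding up the intervals and using Lemma 4 at the leaves,

$$\begin{aligned}\mathbb E\hat D&\le2\,\mathbb EZ+\mathbb E\sum_t\mathbb 1\{\hat\sigma_t\text{ is exhausted}\}\,r_{\hat A_t}(t)\\&\le2\,\mathbb EZ+2\,\mathbb E\sum_t\mathbb 1\{z_t\text{ is an exhausted leaf}\}\,r_{A_t^*}(t).\end{aligned}$$

The rounds counted in the last sum form disjoint intervals, one for each visited period of a leaf. On each of them $A_t^*$ is constant. By (6), each interval contributes at most $1$ plus the cost of $j$ in $S^*$ on that interval. So the last sum is at most $X+D$. $\square$

**Proof of Theorem 4.** Apply Lemma 4 to each leaf, with $\xi$ equal to the opening cost of its facilities in round $t$. If $z_t$ is a leaf, it equals $\sigma_t$. Hence $\mathbb Ef_t(\hat A_t)\le(1+\delta)\,\mathbb Ef_t(A_t^*)$.

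Lemmas 6, 7 and 8 give $\mathbb E\hat D=O(K^3\epsilon^{-2}\log m)\,\mathbb ED$. Lemma 5 adds a factor $2k+2$. Since $\epsilon=\delta/(4K)$, we obtain $\beta=O(\delta^{-2}k^6\log m)$. $\square$

**Proof of Theorem 2.** Add the bounds of Theorem 4 and apply Lemma 1. $\square$

## 5. The Rounding Algorithm

We now consider additive ODFL and fix a prior. Let $\beta=O(m^6\log m)$, with $\beta\ge2$, be the factor of Theorem 4 for $k=m$ and $\delta=1$. We run Algorithm 2 with $R=4\ln\beta=O(\log m)$.

**Lemma 9.** *For every client $j$,*

$$x_t^j(i)\le\Pr\nolimits_t[\phi_t^*(j)=i],\qquad\|x_t^j\|_1\ge\frac14,\qquad\mathbb E\sum_{t\ge2}\|x_t^j-x_{t-1}^j\|_1\le2\ln(6m)\,\mathbb EN_j,$$

*where $N_j\ge1$ is the number of switches of $j$ in $S^*$.*

**Proof.** We omit the superscript $j$. Lemma 2 gives $\frac12q_t\le p_t\le\frac32q_t$, and the first claim follows. The second follows from $\sum_i(\frac12q_t(i)-\frac1{4m})=\frac14$.

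Since $q_t(i)\ge1/(6m)$, we have $H(p_1,q_1)\le\ln(6m)$. For $t\ge2$,

$$\mathbb E\big[H(p_t,q_{t-1})-H(p_{t-1},q_{t-1})\big]=\frac34\,\mathbb E\ln\frac{q_{t-1}(\phi_{t-1}^*(j))}{q_{t-1}(\phi_t^*(j))}\le\ln(6m)\Pr[\phi_t^*(j)\ne\phi_{t-1}^*(j)].$$

By Lemma 2, $\|x_t-x_{t-1}\|_1\le\mathrm{TV}(q_{t-1},q_t)\le2\big(H(p_t,q_{t-1})-H(p_t,q_t)\big)$. Summing over $t\ge2$ and telescoping gives the third claim. $\square$

Client $j$ sees the points whose facility and first coordinate lie in the region

$$U_t^j=\{(i,h):0\le h<x_t^j(i)\},$$

which has measure $\|x_t^j\|_1\ge\frac14$. We use two standard facts. A region of measure $\lambda$ contains no point with probability $e^{-R\lambda}$. If it contains a point, then the one with smallest $s$ is uniformly distributed in the region. The probabilities below are over the Poisson points, for a fixed input.

**Facility cost.** A covered client can use facility $i$ only if $i$ has a point with $h<\max_jx_t^j(i)$. By Lemma 9 this maximum is at most $\Pr_t[i\in A_t^*]$. So such a point exists with probability at most $R\Pr_t[i\in A_t^*]$. Adding the cost of the sets $\hat A_t$, the expected opening cost is at most

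$$(R+2)\,\mathbb E\,\mathrm{Open}(S^*).\tag{7}$$

**Connection cost.** Client $j$ is covered and connected to $i$ with probability at most $x_t^j(i)/\|x_t^j\|_1\le4\Pr_t[\phi_t^*(j)=i]$. So the expected connection cost of covered clients is at most

$$4\,\mathbb E\,\mathrm{Conn}(S^*).\tag{8}$$

**Switching cost.** Let the *status* of a client be its facility if it is covered, and "uncovered" otherwise. The status of $j$ changes in round $t$ only if the point of $U_{t-1}^j\cup U_t^j$ with smallest $s$ lies in the symmetric difference of the two regions. This has probability at most $4\|x_t^j-x_{t-1}^j\|_1$. By Lemma 9, the first assignments and the status changes have expected switching cost at most

$$\big(1+8\ln(6m)\big)\,\mathbb E\,\mathrm{Switch}(S^*).\tag{9}$$

**Uncovered clients.** Two kinds of cost remain: connections of uncovered clients, and switches of clients that are uncovered in two consecutive rounds. Algorithm 1 pays each of these for the same client in the same round. Given the input, a client is uncovered in a given round with probability at most $e^{-R/4}=1/\beta$, independently of the coins of Algorithm 1. By Theorem 4, the remaining cost has expectation at most

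$$\frac1\beta\sum_j\mathbb E\,\mathrm{cost}_j(\hat S)\le\mathbb E\,\mathrm{Conn}(S^*)+\mathbb E\,\mathrm{Switch}(S^*).\tag{10}$$

**Proof of Theorem 3.** By (7)–(10), for every prior the expected cost of Algorithm 2 is at most

$$\mathbb E\Big[(R+2)\,\mathrm{Open}(S^*)+5\,\mathrm{Conn}(S^*)+\big(2+8\ln(6m)\big)\,\mathrm{Switch}(S^*)\Big].$$

The coefficients do not depend on the prior, and $R=O(\log m)$. Lemma 1 gives the upper bound, and Theorem 1(a) gives the matching lower bound. $\square$

## 6. Discussion

With unrestricted computation, the randomized competitive ratio of additive ODFL is $\Theta(\log m)$, whatever the number of clients and whatever the connection costs. This answers the question of [2] without using the metric. Arbitrary opening costs can raise the ratio by a factor polynomial in the budget, but the ratio remains bounded independently of $n$.

Our algorithms come from a minimax and compactness argument, and we make no claim about their running time. It would be interesting to obtain Theorem 3 in time $2^{\mathrm{poly}(m)}\mathrm{poly}(n)$ per round. For general ODFL, the right exponent of $k$ lies between $1$ and $6$. The lower bound of Theorem 1(b) uses non-metric costs, so it leaves open whether dynamic $k$-median in evolving metrics has ratio $O(\log m)$ under an exact budget.
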